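# When a Better Sensor Breaks an Abstraction: A Divisibility Criterion for Noisy Robot Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a robot's sensor is exchanged, one hopes to rewrite only its low-level model. We determine when this is possible under Hofmann and Belle's sound and complete abstraction, for high-level theories that retain a noisy sensor. We consider finite sensors with rational likelihoods, state-independent preconditions, and finitely branching actuators whose probabilities have finite expansions in a base $N\ge2$. The high-level sensor has positive likelihoods, no side effects, and an initially unconstrained input. Fluents are refined by objective formulas. We assign each sensor an integer modulus and prove that one sensor can replace another if and only if its modulus divides that of the other. With decimal actuator noise, a binary sensor that is 99% accurate cannot replace one that is 80% accurate, however the robot is reprogrammed, while one that is 60% accurate can. The lower bound holds for every notion of abstraction under which the two levels entail the same bounded formulas. The matching construction adds counters and a hidden finite register, terminates almost surely, and reproduces the old sensor exactly.

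## 1 Introduction

*Abstraction* separates what a system does from the means by which it does it. A program that reads a file need not change when the disk is replaced, because a device driver absorbs the difference. Hofmann and Belle [8] develop such a separation for robots with noisy sensors and actuators. A refinement mapping translates high-level actions into low-level programs, and a bisimulation ensures that the two levels agree on all degrees of belief. Hardware upgrades are one of their motivations. They leave open under which conditions a sensor with a different error profile can be installed without changing the high level.

Consider a robot whose high-level theory describes a door sensor that is right 80% of the time. It now receives a sensor that is right 99% of the time. The robot could imitate the old readings by corrupting the new ones, but it would remember the raw reading, so its beliefs would differ from those of the high-level theory. It could instead let an actuator flip the sensor's input, unobserved, with probability $19/98$. But suppose that all its actuator probabilities are finite decimals. Can some adaptive program, with as much memory and as many readings as it likes, achieve the same effect?

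In this paper, we show that it cannot. The old robot can move from degree of belief $1/4$ to degree $4/7$. If the new robot starts with two possibilities of weights $1/4$ and $3/4$, it never believes anything with degree $4/7$. We then show that congruences of this kind are the only obstacle.

After reviewing earlier work in Section 2, we fix the setting in Section 3. A robot has one finite rational sensor, state-independent preconditions, and finitely branching actuators with probabilities in $\mathbb Z[1/N]$. In Section 4, we define the modulus $g_N$ of a sensor. Let $N\ge2$, and let the high-level sensor $H$ have positive likelihoods, no side effects, and an initially unconstrained input. We prove that the high-level theory is a sound and complete abstraction of some such robot with sensor $L$ exactly when
$$g_N(L)\ \text{ divides }\ g_N(H).$$
Section 5 discusses what this means for the framework.

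## 2 Background and Related Work

*Reasoning about actions.* Golog [12] is a programming language whose primitive actions are axiomatized by a basic action theory (BAT) of the situation calculus. Bacchus, Halpern, and Levesque [1] add noisy actions and degrees of belief, and Belle and Lakemeyer [4] give a modal counterpart, $\mathcal{DS}$. Its extension $\mathcal{DSG}$ [8] includes Golog programs. Liu and Lakemeyer [14] study the decidability of verifying belief programs. In these formalisms, an agent remembers all its observations.

*Abstraction.* Sound and complete abstraction of BATs is due to Banihashemi, De Giacomo, and Lespérance [2], who later treated nondeterministic actions [3]. Hofmann and Belle [8] extend it to probabilistic belief; see also [7, 9]. They show what follows once a suitable refinement mapping is given. We ask whether any low-level theory with a prescribed sensor admits one.

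*Simulating one sensor with another.* Blackwell [5] compares sensors by asking whether one is a garbling of the other. Li and Liu [13] show that an experiment generated by sequentially sampling one source can be reproduced exactly from another, under regularity assumptions and at sharp rates. They match the distribution of the reported signal, so information may be discarded. Abstraction requires that the posterior given *all* raw readings be the prescribed one, and our lower bound comes from this requirement.

Prescribed posteriors are studied by Morris and Strack [16] for two states and diffusion signals, where beliefs move continuously. Ni, Shen, and Tang [17] give criteria for reaching target posteriors with a closed set of feasible experiments. Our feasible set is not closed, and its arithmetic determines the answer. The closest arithmetic precedent we know is Kolpakov's classification of rational distributions closed under discrete transformations [11], which involves no observations. Our construction also uses familiar tools: digit-by-digit sampling [10], testing the currently most likely hypothesis [6], and counter machines [15].

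## 3 The Logic $\mathcal{DSG}$

We recall the notions we need from [8] and then specify our class of theories.

### 3.1 Syntax and Semantics

A *world* $w$ fixes the truth of each ground atom after each *trace* $z$, that is, each finite action sequence. A pair $\sigma=(w,z)$ is a *state*. The predicates $\mathit{Poss}$, $l$, and $\mathit{oi}$ give the possibility, likelihood, and observational indistinguishability (o.i.) of actions. We write $l^*(w,z)$ for the product of the likelihoods along $z$. Two traces are o.i., written $z\sim z'$, if they are o.i. action by action. Two states are o.i. if their traces are o.i. and their worlds agree on $\mathit{oi}$.

As in [8, Section 4], the epistemic state is a single weight function $d$ on worlds. The state $(w,z)$ has weight $d(w)\,l^*(w,z)$. Let $C(\sigma)$ be the set of states with executable traces that are o.i. from $\sigma$. Then $\mathbf B(\alpha:r)$ holds in $\sigma$ if $C(\sigma)$ has finite positive weight and its members satisfying $\alpha$ carry the fraction $r$ of that weight. We abbreviate $\mathbf B(\alpha:1)$ by $\mathbf K\alpha$.

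For a program $\delta$, the formula $[\delta]\alpha$ says that $\alpha$ holds after every terminating execution, and $\langle\delta\rangle\alpha$ abbreviates $\neg[\delta]\neg\alpha$. Programs execute only possible actions. The formula $\square\alpha$ says that $\alpha$ holds after every trace. A formula is *bounded* if it has no $\square$, *static* if it has neither $\square$ nor $[\cdot]$, and *objective* if it has no $\mathbf B$.

A *model* of a BAT $\Sigma$ is a pair $(d,w)$ satisfying $\mathbf K\Sigma\wedge\Sigma$. We write $\Sigma\models_{\mathbf K}\alpha$ if every model satisfies $\alpha$.

### 3.2 Refinement and Bisimulation

A *refinement mapping* $m$ sends high-level actions to low-level programs and high-level atoms to static low-level formulas. We take these formulas to be objective, since the isomorphism condition of [8] evaluates them without an epistemic state. The programs may test beliefs.

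**Definition 1 (Bisimulation [8]).** A relation between high-level and low-level states is an *$m$-bisimulation* if every related pair $\sigma_h=(w_h,z_h)$, $\sigma_l=(w_l,z_l)$ satisfies the following:

1. A high-level atom $\alpha$ holds in $\sigma_h$ iff $m(\alpha)$ holds in $\sigma_l$.
2. The states related to $\sigma_h$ and o.i. from $\sigma_l$ carry the same fraction of the weight of $C(\sigma_l)$ as $\sigma_h$ carries of the weight of $C(\sigma_h)$. Both fractions are defined.
3. Both traces are executable.
4. If $a$ is possible in $\sigma_h$, then $(w_h,z_ha)$ is related to $(w_l,z_ly)$ for some trace $y$ of $m(a)$ from $\sigma_l$.
5. For every trace $y$ of $m(a)$ from $\sigma_l$, the action $a$ is possible in $\sigma_h$ and $(w_h,z_ha)$ is related to $(w_l,z_ly)$.
6. Each member of $C(\sigma_h)$ whose world has positive weight is related to a state o.i. from $\sigma_l$.
7. Each member of $C(\sigma_l)$ whose world has positive weight is related to a state o.i. from $\sigma_h$.

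The relation is *definite* if no low-level state is related to two high-level states. Two models are *bisimilar* if a definite $m$-bisimulation relates their initial states.

The theory $\Sigma_h$ is a *sound and complete abstraction* of $\Sigma_l$ relative to $m$ if every model of either theory is bisimilar to a model of the other. Hofmann and Belle [8, Section 4.1] prove that in this case
$$\Sigma_h\models_{\mathbf K}\alpha\iff\Sigma_l\models_{\mathbf K}m(\alpha)\qquad\text{for every bounded }\alpha.\tag{1}$$

### 3.3 Basic Action Theories

**Definition 2 (Sensor).** A *sensor* is a finite row-stochastic rational matrix $L$ with no zero column and at least two different rows. The entry $L(s,o)$ is the likelihood of *reading* $o$ on *input* $s$. The sensor is *positive* if all its entries are positive.

For rational $a\in(1/2,1)$, let $S_a$ be the sensor that reports a bit correctly with probability $a$. Its *odds* are $a/(1-a)$.

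We call the fluents other than $\mathit{Poss}$, $l$, and $\mathit{oi}$ *ordinary*. As in the examples of [8], those three predicates are defined explicitly under $\square$. Their definitions, the initial theory, and the right-hand sides of the successor state axioms mention only ordinary fluents. A truth assignment to the ordinary ground atoms is *initial* if it satisfies the initial theory. It is *reachable* if possible actions lead to it from an initial assignment.

Throughout, $R=\mathbb Z[1/N]$ is the ring of numbers with a finite base-$N$ expansion.

**Definition 3 ($(N,L)$-Theory).** A BAT of this form is an *$(N,L)$-theory* if:

1. The possible actions form a state-independent set $A$ with finitely many action symbols. Other actions have likelihood $0$. The relation $\mathit{oi}$ is also state-independent.
2. For each reading $o$ of $L$, the set $A$ contains a constant $\mathit{read}_o$ that is o.i. only from itself. There are static objective sentences $\varphi_s$ over the ordinary fluents, exactly one of which holds in each reachable assignment. Where $\varphi_s$ holds, $\mathit{read}_o$ has likelihood $L(s,o)$.
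3. The rest of $A$ is a union of finite o.i. classes, called *commands*. In each reachable assignment, the likelihoods of the members of a command form a probability distribution with values in $R$.

The theory is *plain* if readings change no ordinary fluent and each $\varphi_s$ holds in some initial assignment.

There may be infinitely many commands and reachable assignments, and effects are unrestricted. We exclude state-dependent preconditions because belief is conditioned on executability, so such a precondition can act as a second, noise-free sensor.

Every initial assignment belongs to infinitely many worlds satisfying the theory. To obtain them, follow the axioms, let impossible actions change nothing, and vary a predicate that the theory does not mention. All these worlds agree on $\mathit{oi}$, and any weighting of worlds of the theory with finite positive total yields a model.

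In a high-level theory, we call the sensor $H$, its inputs $x\in X$, its readings $j\in J$, and its sensing actions $\mathit{sense}_j$.

#### 3.3.1 A Theory with a Door Sensor

Our running example $\Sigma_{\mathit{door}}$ has one ordinary fluent, $\mathit{Open}$:

- The possible actions are $\mathit{push}(0)$, $\mathit{push}(1)$, $\mathit{sense}_0$, and $\mathit{sense}_1$.
- A successful push opens the door: $\square\,\mathit{Poss}(a)\supset([a]\mathit{Open}\equiv a=\mathit{push}(1)\vee\mathit{Open})$.
- The two pushes are o.i. Their likelihoods are $0.4$ and $0.6$.
- The reading agrees with the truth value of $\mathit{Open}$ with likelihood $0.8$.
- The initial theory is empty.

This is a plain $(10,S_{0.8})$-theory.

## 4 Sensor Replacement

We first introduce the invariant that governs replacement. We then prove the lower bound and give a matching construction. Complete proofs follow the references.

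**Definition 4 (Modulus).** The *likelihood ratios* of $L$ are the numbers $L(s,o)/L(s',o)$ with $L(s',o)>0$. Write each as $a/b$ in lowest terms, with $0=0/1$. Let $g(L)$ be the greatest common divisor of all the differences $a-b$. The *modulus* $g_N(L)$ is the largest divisor of $g(L)$ that is coprime to $N$.

For example, $S_{0.8}$ has odds $4/1$, so $g_{10}(S_{0.8})=3$. The sensor $S_{0.99}$ has odds $99/1$, so $g_{10}(S_{0.99})=49$. A sensor with a zero entry has modulus $1$.

For $n\ge1$, let $\mathbb Z_{(n)}$ be the ring of rationals with denominator coprime to $n$, and put
$$G_n=\{a/b>0\text{ in lowest terms}:n\mid a-b\}=(1+n\mathbb Z_{(n)})\cap\mathbb Q_{>0}.$$
By the first description, $G_n$ is closed under inverses. By the second, it is closed under products and under convex combinations with coefficients in $\mathbb Z_{(n)}$.

### 4.1 Unattainable Beliefs

Modulo its modulus, a sensor carries no information. No sequence of actions changes this:

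**Lemma 1.** *Let $w$ satisfy an $(N,L)$-theory, let $n>1$ divide $g_N(L)$, and let $z$ be executable. Fix an input $s_0$, and let $c(z)$ be the product of $L(s_0,o)$ over the occurrences of actions $\mathit{read}_o$ in $z$. Then the numbers $l^*(w,z')/c(z)$ with $z'\sim z$ lie in $\mathbb Z_{(n)}$, and their sum lies in $1+n\mathbb Z_{(n)}$.*

The lemma does not stop a refinement from producing a desired belief by acting on the world. To rule this out, we choose a prior for which the desired degree of belief cannot be held about anything.

**Theorem 2.** *Let $H$ be positive and suppose $g_N(L)\nmid g_N(H)$. There are inputs $x\ne x'$, a reading $j$, and rationals $\pi,r\in(0,1)$ such that:*

1. *Every plain $(N,H)$-theory $\Sigma_h$ satisfies*
$$\Sigma_h\models_{\mathbf K}\ \mathbf B(\varphi_x:\pi)\wedge\mathbf B(\varphi_{x'}:1-\pi)\supset\langle\mathit{sense}_j\rangle\mathbf B(\varphi_x:r).\tag{2}$$
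2. *If $d$ is supported on two worlds of an $(N,L)$-theory, with weights $\pi$ and $1-\pi$, then no formula is believed with degree $r$ after any executable trace.*

*Proof Idea.* The high-level posterior is a rational function of the prior, with a pole outside $[0,1]$. For a suitable prime $p$, we choose $\pi\in(0,1)$ that is $p$-adically close to the pole. The posterior then has a high power of $p$ in its denominator. Lemma 1 bounds the power of $p$ in every low-level denominator.

For $\Sigma_{\mathit{door}}$ and $L=S_{0.99}$, the values $\pi=1/4$ and $r=4/7$ work.

**Corollary 3.** *Under the assumptions of Theorem 2, no refinement mapping from a plain $(N,H)$-theory to an $(N,L)$-theory satisfies (1).*

Hence a different definition of bisimulation cannot remove the obstruction while keeping (1).

### 4.2 Drivers

For the converse, let $N\ge2$, so that $R$ is dense in the reals. Put $g=g_N(L)$.

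Let $U$ be a finite set of tuples of inputs of $L$, all of the same length. A *probe* draws $u\in U$ without observing it and shows its entries to the sensor in turn. The *outcome* is the tuple $\omega$ of readings. Given $u$, it has probability $Q_u(\omega)=\prod_iL(u_i,\omega_i)$. A one-parameter family of probes will suffice.

**Lemma 4.** *There are a set $U$ and $R$-valued distributions $\mu_0,\mu_1$ on $U$ such that the functions*
$$P_t(\omega)=\sum_{u\in U}\big((1-t)\mu_0(u)+t\mu_1(u)\big)Q_u(\omega),\qquad t\in\mathbb R,$$
*have the following properties, for some outcomes $\omega_*,\omega_0$ and rationals $t_*,t_0\le0$:*

1. *$P_t(\omega_*)$ is a positive constant times $t-t_*$, and $gt_*\in R$.*
2. *$P_t(\omega_0)$ is a positive constant times $t-t_0$, and $P_t$ is a probability distribution for all $t\in[t_0,1]$.*

Fix this family. Let $\Omega$ be the set of outcomes for which $P_t(\omega)$ is not identically zero. For $\omega\in\Omega$ and $0<t<1$, we have $P_t(\omega)>0$.

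**Definition 5 (Driver).** A *driver* is a computable rule on histories $y\in\Omega^*$. It either stops with an output $j\in J$ or chooses a vector $t\in(R\cap(0,1))^X$. In the second case, the next outcome has distribution $P_{t(x)}$, where $x$ is the true high-level input. We write $\Lambda_y(x)$ for the probability of the history $y$ on input $x$.

The difficulty is to keep every $t(x)$ in $R$. Call $q\in\mathbb Q_{>0}^X$ *$n$-flat* if all quotients $q(x)/q(x')$ lie in $G_n$. The $n$-flat vectors form a group under coordinatewise multiplication, and this group contains the positive rational constants.

**Lemma 5.** *If $q$ is $n$-flat and $n\theta\in R$, then the rationals $\tau$ such that $\theta+(\tau-\theta)q(x)\in R$ for all $x$ are dense in the reals.*

With these lemmas, we can stop exactly at a prescribed posterior:

**Theorem 6.** *Let $N\ge2$. Let $H$ be positive, with $k$ readings and smallest entry $h$, and suppose $g_N(L)\mid g_N(H)$. There is a driver such that:*

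1. *Whenever it stops after $y$ with output $j$, we have $\Lambda_y=c_yH(\cdot,j)$ for some $c_y>0$.*
2. *On each input $x$, it stops almost surely and outputs $j$ with probability $H(x,j)$.*
3. *On each input, the expected number of probes is $O(k\log(1/h))$, with a constant depending only on $L$ and $N$.*

*Proof Idea.* The driver keeps $\Lambda_y$ a nonnegative combination of the columns of $H$, and tests the column with the largest coefficient against the rest. A *steering* probe uses $\omega_*$ to enter a suitable congruence class. From that class, a *closing* probe can use $\omega_0$ to make all other coefficients exactly zero. Every other outcome keeps the coefficients nonnegative, so the driver can try again.

The bound does not depend on the denominators of $H$. For positive $L$ and $H=S_{1-h}$, it is optimal up to a constant as $h\to0$. Indeed, each probe changes $\Lambda_y(x)/\Lambda_y(x')$ by a bounded factor, and this quotient must move from $1$ to $((1-h)/h)^{\pm1}$.

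### 4.3 Sound and Complete Replacement

It remains to express the driver in Golog and establish the bisimulation.

**Theorem 7.** *Under the assumptions of Theorem 6, every plain $(N,H)$-theory $\Sigma_h$ is a sound and complete abstraction of an $(N,L)$-theory. That theory keeps the ordinary fluents and commands of $\Sigma_h$ and adds a finite register and finitely many counters. The refinement of $\mathit{sense}_j$ runs the driver of Theorem 6 and tests for output $j$.*

*Proof Idea.* An unobserved $N$-sided die loads the register, which serves as the sensor's input. By Theorem 6(1), each run multiplies the weights of all states by the high-level likelihoods and a common constant. Normalization removes the constant.

Combining the two directions gives the criterion:

**Theorem 8.** *Let $N\ge2$, let $L$ be a sensor, let $H$ be a positive sensor, and let $\Sigma_h$ be a plain $(N,H)$-theory. The following are equivalent:*

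1. *$g_N(L)$ divides $g_N(H)$.*
2. *$\Sigma_h$ is a sound and complete abstraction of some $(N,L)$-theory.*
3. *Some refinement mapping from $\Sigma_h$ to some $(N,L)$-theory satisfies (1).*

In this case, we say that $L$ *can replace* $H$ over $N$.

Positivity of $H$ is forced by Definition 1. If $H(x,j)=0$, an agent certain of $\varphi_x$ has total weight zero after $\mathit{sense}_j$. Conditions 2 and 4 then cannot both hold, so $\Sigma_h$ is not a sound and complete abstraction of any theory.

Returning to the door, we can list which sensors may be installed when $N=10$:

| Accuracy of $L$ | 60% | 85% | 90% | 95% | 98% | 99% | 99.9% |
|---|---|---|---|---|---|---|---|
| $g_{10}(L)$ | 1 | 7 | 1 | 9 | 3 | 49 | 499 |
| Can replace $S_{0.8}$ | yes | no | yes | no | yes | no | no |

The theorem also identifies the remedy. Over $N=70$, that is, with an additional hidden seven-sided die, $S_{0.99}$ can replace every positive sensor. For fixed $N$, however, replacements are rare:

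**Corollary 9.** *Fix $N\ge2$, with $\nu$ distinct prime factors, and a positive sensor $H$.*

1. *Up to mutual replacement, the positive sensors are ordered like the positive integers coprime to $N$ under divisibility.*
2. *The accuracies $a$ for which $S_a$ can replace $H$ are dense in $(1/2,1)$, and so are those for which it cannot.*
3. *Of the $\Theta(n^2)$ sensors $S_a$ whose odds have reduced numerator at most $n$, only $O(n\log^\nu n)$ can replace $H$.*

Finally, the assumption $N\ge2$ is needed. With noise-free actuators, no improvement of a symmetric binary sensor is admissible:

**Proposition 10.** *If a refinement mapping from a plain $(1,S_a)$-theory to a $(1,S_b)$-theory satisfies (1), then the odds of $S_a$ are a positive integer power of the odds of $S_b$. In particular, $b\le a$.*

## 5 Conclusion

For $(N,L)$-theories with $N\ge2$, we have determined when a plain high-level theory with a positive sensor survives a change of that sensor. The criterion is divisibility of moduli, and it is not monotone in accuracy. When it holds, the new sensor can be driven so that both the beliefs and the distribution of readings are preserved exactly. When it fails, a single rational degree of belief separates the two levels.

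The lower bound does not concern high-level theories without a sensor, such as the non-stochastic example of [8]. It also relies on exact degrees of belief and on perfect recall. Relaxing either is a natural route to a notion of abstraction that tolerates all upgrades. Another open question is when the counters in Theorem 7 can be replaced by finite memory.

## Proofs

### Proof of Lemma 1

Since $n>1$ divides $g(L)$, the sensor is positive and all its likelihood ratios lie in $G_n$. Since $n$ is coprime to $N$, we have $R\subseteq\mathbb Z_{(n)}$.

We use induction on $z$. For the empty trace, there is one term, equal to $1$.

- Appending a member of a command splits each term into finitely many terms, with factors in $R$ that sum to $1$. The terms stay in $\mathbb Z_{(n)}$, and their sum is unchanged.
- Appending $\mathit{read}_o$ multiplies each term by some $L(s,o)/L(s_0,o)\in1+n\mathbb Z_{(n)}$, where $s$ may depend on the term. Each term stays in $\mathbb Z_{(n)}$ and is unchanged modulo $n\mathbb Z_{(n)}$. ∎

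### Proof of Theorem 2

Choose a prime power $p^e$ that divides $g_N(L)$ but not $g_N(H)$. Since $p\nmid N$, it does not divide $g(H)$ either. Hence some ratio $\lambda=H(x,j)/H(x',j)$ lies outside $G_{p^e}$. Writing $v$ for the $p$-adic valuation, we have $\lambda\ne1$ and $v(\lambda-1)\le e-1$.

Put $\pi_0=1/(1-\lambda)$, so that $v(\pi_0)\ge1-e$. For every $i$, the set $\pi_0+p^i\mathbb Z_{(p)}$ is dense in the reals. Choose $\pi\in(0,1)$ in this set, and define
$$r=\frac{\pi\lambda}{\pi\lambda+1-\pi}=\frac{\pi\lambda}{(\lambda-1)(\pi-\pi_0)}\in(0,1).$$
For $i>v(\pi_0)$, we have $v(\pi)=v(\pi_0)$ and $v(r)\le v(\pi_0)+v(\lambda)-v(\lambda-1)-i$. Taking $i$ large therefore gives
$$v(\pi)\ge1-e,\qquad v(1-\pi)\ge1-e,\qquad v(r)\le-e.$$

*Claim 1.* The action $\mathit{sense}_j$ is possible, is o.i. only from itself, and changes no ordinary fluent. It multiplies the weights of the worlds satisfying $\varphi_x$ and $\varphi_{x'}$ by $H(x,j)$ and $H(x',j)$, respectively. Under the antecedent of (2), these worlds carry all the weight. The new degree of belief in $\varphi_x$ is therefore $r$.

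*Claim 2.* Apply Lemma 1 with $n=p^e$ to both worlds. The factor $c(z)$ is the same for both, so every degree of belief after $z$ has the form
$$\frac{\pi Y+(1-\pi)Y'}{\pi Z+(1-\pi)Z'},\qquad Y,Y'\in\mathbb Z_{(p)},\quad Z,Z'\in1+p^e\mathbb Z_{(p)}.$$
The denominator equals $Z'+\pi(Z-Z')$. Since $v(\pi(Z-Z'))\ge1$, it has valuation $0$. The numerator has valuation at least $1-e$. Thus the quotient is not $r$. ∎

### Proof of Corollary 3

Suppose (1) holds. The high-level theory entails $\neg(\varphi_x\wedge\varphi_{x'})$. Being plain, it entails neither $\neg\varphi_x$ nor $\neg\varphi_{x'}$.

The images of these formulas are objective, and every world satisfying $\Sigma_l$ is the actual world of some model. By (1), there are worlds $w,w'$ of $\Sigma_l$ that initially satisfy $m(\varphi_x)$ and $m(\varphi_{x'})$, respectively, and neither satisfies both.

Give them weights $\pi$ and $1-\pi$, and take $w$ as the actual world. This model satisfies the image of the antecedent of (2). By (1), some trace of $m(\mathit{sense}_j)$ leads to $\mathbf B(m(\varphi_x):r)$. That trace is executable, which contradicts Theorem 2(2). ∎

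### Proof of Lemma 4

*Property 1.* If $L$ is not positive, choose $s,s',o$ with $L(s,o)=0<L(s',o)$. Take $U=\{s,s'\}$, let $\mu_0$ and $\mu_1$ be the point masses at $s$ and $s'$, and put $\omega_*=o$ and $t_*=0$.

If $L$ is positive, number its readings $1,\dots,b$. Let $U$ consist of all $b$-tuples of inputs, and let $\omega_*=(1,\dots,b)$. Write $Q_u(\omega_*)=c\,n_u$, where the $n_u$ are positive integers with greatest common divisor $1$. They are not all equal, because some column of $L$ is not constant. Let $D\ge1$ be the greatest common divisor of their differences.

The $n_u$ are congruent modulo $D$, and hence coprime to $D$. So all quotients $n_u/n_{u'}$ lie in $G_D$. Every likelihood ratio of $L$ is such a quotient, obtained by changing one entry of a tuple. Therefore $D\mid g(L)$, and there are integers $a_u$ with
$$\sum_ua_u=0,\qquad\sum_ua_un_u=g(L).$$
Let $\mu_0$ be any $R$-valued distribution with full support. Put $\mu_1(u)=\mu_0(u)+N^{-i}a_u$, with $i$ large enough to make these values nonnegative. Then
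$$P_t(\omega_*)=c\Big(\sum_u\mu_0(u)n_u+tN^{-i}g(L)\Big).$$
Its root is $t_*=-N^i\sum_u\mu_0(u)n_u/g(L)<0$. Since $g(L)/g$ is a unit of $R$, we have $gt_*\in R$.

*Property 2.* Among the outcomes for which $P_t(\omega)$ is strictly increasing in $t$, let $\omega_0$ have the largest root $t_0$. The outcome $\omega_*$ is a candidate, and $t_0\le0$ because $P_0\ge0$. On $[t_0,1]$, the increasing functions are nonnegative by the choice of $t_0$. The others are nonnegative because they are nonnegative at $1$. Their sum is identically $1$. ∎

### Proof of Lemma 5

Write $q=c\hat q$, where $\hat q$ is a vector of positive integers with greatest common divisor $1$. By flatness, its entries are congruent modulo $n$, and hence coprime to $n$. Choose an integer $a$ with $a\hat q(x)\equiv1\pmod n$ for all $x$.

For $\xi\in R$, define $\tau$ by $(\tau-\theta)c=\xi-\theta a$. Then
$$\theta+(\tau-\theta)q(x)=\theta\big(1-a\hat q(x)\big)+\xi\hat q(x)\in R.$$
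As $\xi$ ranges over $R$, these values of $\tau$ are dense. ∎

### Proof of Theorem 6

**Constants.** Let $M$ be a positive multiple of $g$ with $Mt_0\in\mathbb Z$, and let $\eta=1/(2(1-t_0))\le1/2$. Fix nonempty open intervals $I\subset(2/3,1)$ and $I'\subset(0,1)$, with rational endpoints, such that
$$t_*+\rho(\tau-t_*)\in(0,1/3)\qquad\text{for all }\tau\in I,\ \rho\in I'.$$
Small intervals around $\tau=5/6$ and $\rho=(1/6-t_*)/(5/6-t_*)$ will do. All these choices depend only on $L$ and $N$.

**Invariant.** The driver maintains nonnegative rationals $\kappa_y(i)$ for $i\in J$, initially all $1$, such that
$$\Lambda_y(x)=\sum_{i\in J}\kappa_y(i)H(x,i).\tag{3}$$
If only one coefficient is nonzero, the driver stops and outputs its index. Otherwise, let $j$ be the first index with the largest coefficient, called the *leader*, and put
$$q(x)=\frac{\kappa_y(j)H(x,j)}{\Lambda_y(x)}\in(0,1),\qquad f(x)=\frac{1-q(x)}{q(x)}.$$

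The vector $q$ is $g$-flat. This is trivial for $g=1$. For $g>1$, the sensor $L$ is positive, and $Q_u(\omega)/Q_{u'}(\omega)\in G_g$ for all $u,u',\omega$. For $t\in R\cap(0,1)$, the number $P_t(\omega)/Q_{u'}(\omega)$ is a convex combination of these quotients with coefficients in $R\subseteq\mathbb Z_{(g)}$, so it lies in $G_g$. Hence each probe multiplies $\Lambda_y$ by a $g$-flat vector, and $\Lambda_y$ is $g$-flat. The column $H(\cdot,j)$ is $g$-flat because $g\mid g(H)$.

We will choose rationals $\tau\in(2/3,1)$ and $\tau'\in[t_0,1/3)$ such that
$$t(x):=q(x)\tau+(1-q(x))\tau'\in R\cap(0,1)\qquad\text{for all }x.\tag{4}$$
The driver probes with this vector $t$. After outcome $\omega$, it sets
$$\kappa_{y\omega}(j)=\kappa_y(j)P_\tau(\omega),\qquad\kappa_{y\omega}(i)=\kappa_y(i)P_{\tau'}(\omega)\quad(i\ne j).$$
The new coefficients are nonnegative by Lemma 4. They satisfy (3) because $P_{t(x)}=q(x)P_\tau+(1-q(x))P_{\tau'}$.

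**Closing probe.** Suppose $q$ is $M$-flat and $f(x)\le\eta$ for all $x$. Put $\tau'=t_0$, so that $t(x)=t_0+(\tau-t_0)q(x)$. By Lemma 5, with $n=M$ and $\theta=t_0$, some $\tau\in(2/3,1)$ puts all $t(x)$ in $R$. Moreover,
$$1>t(x)=\tau-(1-q(x))(\tau-t_0)>\tfrac23-\eta(1-t_0)>0.$$
Thus (4) holds. On outcome $\omega_0$, all coefficients except the leader's vanish, and the driver stops.

**Steering probe.** Otherwise, let $D$ be a common denominator of the numbers $f(x)$. The set $MD\,\mathbb Z_{(M)}$ is dense in the reals, so it contains some $\rho\in I'$. Then $1+\rho f(x)\in G_M$ for all $x$. The vector $q'=1/(1+\rho f)$ is therefore $M$-flat, and so also $g$-flat.

Put $\tau'=t_*+\rho(\tau-t_*)$. Then
$$t(x)=t_*+(\tau-t_*)\big(q(x)+\rho(1-q(x))\big)=t_*+(\tau-t_*)\frac{q(x)}{q'(x)}.$$
The vector $q/q'$ is $g$-flat and $gt_*\in R$. By Lemma 5, some $\tau\in I$ puts all $t(x)$ in $R$. Since $\tau,\tau'\in(0,1)$, condition (4) holds.

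We have $P_{\tau'}(\omega_*)=\rho P_\tau(\omega_*)$ with $\rho<1$. On outcome $\omega_*$, the leader is therefore unchanged, $f$ becomes $\rho f$, and $q$ becomes the $M$-flat vector $q'$.

All parameters can be found by searching through the rationals, so the driver is computable. Claim 1 follows from (3).

**A mixture representation.** At each history where the driver continues, $\sum_\omega\kappa_{y\omega}(i)=\kappa_y(i)$. So for each $i$, there is a probability measure $\Pr_i$ on runs that gives history $y$ probability $\kappa_y(i)$. By (3), the law of the run on input $x$ is $\sum_iH(x,i)\Pr_i$.

Under $\Pr_i$, outputs other than $i$ have probability zero. Claims 2 and 3 thus follow once we bound the expected number $T$ of probes under each $\Pr_i$.

**Termination.** Fix $i$. Under $\Pr_i$, we have $\kappa_y(i)>0$ almost surely. For the history $y$ after $n$ probes, put
$$\Phi_n=\sum_{j\ne i}\sqrt{\kappa_y(j)/\kappa_y(i)},$$
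with $\Phi_n=0$ once the driver has stopped. Let
$$\beta=\max\Big\{\sum_\omega\sqrt{P_\tau(\omega)P_{\tau'}(\omega)}:\ \tau\in[2/3,1],\ \tau'\in[t_0,1/3]\Big\}.$$
The two distributions always differ at $\omega_0$. By Cauchy–Schwarz and compactness, $\beta<1$. There are two cases:

- If $i$ is the leader, the outcome has law $P_\tau$. Every summand of $\Phi_n$ is multiplied by a factor of expectation at most $\beta$.
- If $j\ne i$ is the leader, the outcome has law $P_{\tau'}$. The summand for $j$, which is a largest one, is multiplied by a factor of expectation at most $\beta$. The other summands are unchanged.

In both cases,
$$\mathbb E_i[\Phi_{n+1}\mid y]\le\Big(1-\frac{1-\beta}{k}\Big)\Phi_n.$$
Put $\varepsilon=\sqrt{\eta h}<1$. The maximal inequality for nonnegative supermartingales gives
$$\Pr\nolimits_i\Big(\sup_{n'\ge n}\Phi_{n'}>\varepsilon\Big)\le\frac k\varepsilon\,e^{-(1-\beta)n/k}.$$

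Suppose the driver has not stopped and $\Phi_n\le\varepsilon$. Then $i$ is the leader, and $f(x)\le\Phi_n^2/h\le\eta$ for all $x$. Either the next probe is closing, or it is steering and the outcome $\omega_*$ makes the following probe closing. The driver therefore stops within two probes with probability at least $\gamma^2$, where
$$\gamma=\min\{P_{2/3}(\omega_*),P_{2/3}(\omega_0)\}>0.$$
Conditioning successively at times $n,n+2,\dots,3n-2$ yields
$$\Pr\nolimits_i(T>3n)\le\frac k\varepsilon\,e^{-(1-\beta)n/k}+(1-\gamma^2)^n.$$
Summing the minimum of this bound and $1$ gives $\mathbb E_iT=O(k\log(k/\varepsilon))$. Since $2\le k\le1/h$, this is $O(k\log(1/h))$. ∎

### Proof of Theorem 7

**The low-level theory.** We obtain $\Sigma_l$ from $\Sigma_h$ by removing the actions $\mathit{sense}_j$ and adding the following, with fresh symbols:

- A register with values in $V=U\times\{<,=,>\}^U$ and a fixed initial value.
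- For each of the finitely many functions $F:X\times V\times\{0,\dots,N-1\}\to V$, a command with members $\mathit{op}_F(0),\dots,\mathit{op}_F(N-1)$, each of likelihood $1/N$. Where $\varphi_x$ holds, $\mathit{op}_F(i)$ changes the register from $v$ to $F(x,v,i)$.
- Actions $\mathit{read}_o$ without effects. The sensor's input is the first entry of the register's $U$-component.
- Finitely many counters over the numerals $0,\mathit{succ}(0),\dots$, initially zero, with one-member commands that increment and decrement them. Decrementing zero has no effect.
- One-member commands $\mathit{done}_j$, for $j\in J$, without effects.

All new actions are always possible. New actions leave the old ordinary fluents unchanged, and old actions leave the new fluents unchanged. This is an $(N,L)$-theory.

**Implementing a probe.** Given $t$, put $\mu^x=(1-t(x))\mu_0+t(x)\mu_1$. These distributions are $R$-valued, so all their values are multiples of $N^{-n}$ for some $n$. Order $U$, and let $\theta_x(u)=\sum_{u'\le u}\mu^x(u')$.

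The robot draws an unobserved number $\xi=0.i_1\dots i_n$ in base $N$, one digit per command. For each $u$, the register records how the digits drawn so far compare with those of $\theta_x(u)$. A first command initializes this record to $=$, or to $<$ if $\theta_x(u)=1$. Each digit is then handled by one command $\mathit{op}_F$, where $F$ encodes the corresponding digits of all thresholds for all $x$.

A last command stores the first $u$ with $\xi<\theta_x(u)$. This tuple has law $\mu^x$, whatever the register held before. Readings then alternate with commands that rotate the tuple. The sequence of commands is computable from $t$ alone, and the outcome has law $P_{t(x)}$.

**The refinement mapping.** While-programs over finitely many counters compute all computable functions [15]. Hence there is a Golog program $\delta$ that runs the driver and leaves its output in a counter. In $\delta$, each command appears as the choice among all its members. Each reading appears as the choice among all $\mathit{read}_o$, followed by counter updates that record $o$. As in [8], nature resolves these choices. All tests concern counters, whose values are determined by the observations. On an outcome outside $\Omega$, which has likelihood zero, $\delta$ blocks. Define
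$$m(\mathit{sense}_j)=\delta;\ (\text{output}=j)?;\ \text{reset the counters};\ \mathit{done}_j.$$
Let $m$ be the identity on the other actions and on ordinary atoms. It maps atoms of $\mathit{Poss}$, $l$, and $\mathit{oi}$ to the right-hand sides of their definitions in $\Sigma_h$.

Let $\mathcal T_a$ be the set of traces of $m(a)$ from a state whose counters are zero. This set does not depend on the state. It is empty if $a$ is impossible, and it is $\{\langle a\rangle\}$ if $a$ belongs to an old command. For $a=\mathit{sense}_j$, the construction and Theorem 6 give two properties:

- **(T1)** $\mathcal T_a$ is nonempty and closed under $\sim$. Each member consists of new actions, leaves the counters at zero, and ends with $\mathit{done}_j$, which is its only $\mathit{done}$ action.
- **(T2)** For each o.i. class $Y\subseteq\mathcal T_a$, there is $c_Y>0$ such that $Y$ has total likelihood $c_YH(x,j)$ from every reachable assignment with zero counters that satisfies $\varphi_x$.

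For (T2), note that $Y$ corresponds to one terminal history $y$ of the driver. Summing over the hidden digits gives $\Lambda_y(x)$.

**Pairing models.** Take a model of either theory. Let $W$ consist of its actual world and all worlds of positive weight that agree with it on $\mathit{oi}$. Because the theory is both true and known, $W$ is countable, has finite positive weight, and consists of worlds satisfying the theory.

Give each member of $W$ a *partner*: a world of the other theory with the same initial values of the old ordinary fluents. Infinitely many worlds qualify each time, so we can choose the partners to be distinct. Transfer the weights to the partners, and give all other worlds weight zero. With the partner of the actual world as its actual world, this is a model of the other theory.

Relate $(w_h,a_1\cdots a_n)$ to $(w_l,y_1\cdots y_n)$ whenever $w_h,w_l$ are partners and $y_i\in\mathcal T_{a_i}$ for all $i$. We then say that the second trace *refines* the first. The initial states are related. By (T1), a low-level trace has at most one such decomposition, so the relation is definite.

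**Checking Definition 1.** Related states agree on the old ordinary fluents, since neither $\mathit{sense}_j$ nor its refinements change them. This gives condition 1. Conditions 3, 4, and 5 follow from the description of the sets $\mathcal T_a$.

Now let $z_l=y_1\cdots y_n$ refine $z_h$. The traces o.i. from $z_l$ are the concatenations $y_1'\cdots y_n'$ with $y_i'\sim y_i$. By (T1), each refines exactly one trace $z_h'\sim z_h$, and every $z_h'\sim z_h$ occurs. Together with the pairing of worlds, this gives conditions 6 and 7.

For condition 2, let $c>0$ be the product of the constants $c_Y$ over the sensing blocks of $z_l$. Apply (T2) block by block. For all partners $w_h',w_l'$ and all $z_h'\sim z_h$, we obtain
$$\sum_{\substack{z_l'\sim z_l\\ z_l'\text{ refines }z_h'}}d_l(w_l')\,l^*(w_l',z_l')=c\;d_h(w_h')\,l^*(w_h',z_h').\tag{5}$$
Summing (5) over all partners and all $z_h'$ shows that the weight of $C(w_l,z_l)$ is $c$ times that of $C(w_h,z_h)$. The latter is finite and positive, because $\sum_{z_h'\sim z_h}l^*(w_h',z_h')\in[h^n,1]$ in every world $w_h'$ of $\Sigma_h$. Dividing (5) for $(w_h,z_h)$ by these totals gives condition 2.

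Thus every model of either theory is bisimilar to a model of the other. ∎

### Proof of Theorem 8

Statement 1 implies statement 2 by Theorem 7. Statement 2 implies statement 3 by the theorem of Hofmann and Belle quoted as (1). Statement 3 implies statement 1 by Corollary 3. ∎

### Proof of Corollary 9

*Claim 1.* If $n$ is coprime to $N$, the symmetric sensor with odds $n+1$ has modulus $n$. Now apply Theorem 8.

*Claim 2.* If $b$ is coprime to $D$, the symmetric sensor $L$ with odds $(b+D)/b$ has $g(L)=D$. For $D=N^i$, it can replace $H$. For $D=p^i$, where $i\ge1$ and the prime $p$ does not divide $N\,g(H)$, it cannot. In each case, the admissible numbers $b/D$ are dense in $(0,\infty)$ as $i$ and $b$ vary.

*Claim 3.* There are $\Theta(n^2)$ coprime pairs $b<b'\le n$. If the sensor with odds $b'/b$ can replace $H$, then $b'-b$ is a divisor of $g_N(H)$ times a product of powers of the primes dividing $N$. There are $O(\log^\nu n)$ such differences up to $n$, and each occurs in at most $n$ pairs. ∎

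### Proof of Proposition 10

The entailment (2) holds for $S_a$ with $\pi=1/2$ and $r=a$. As in the proof of Corollary 3, there are two low-level worlds of weight $1/2$ and an executable trace after which some formula is believed with degree $a$.

For $N=1$, every command has exactly one member of positive likelihood in each reachable assignment. Each of the two worlds therefore has exactly one o.i. trace of positive likelihood. The quotient of these two likelihoods is an integer power of $b/(1-b)$. Since $0<a<1$, the believed formula holds in exactly one of the two states. Hence $a/(1-a)$ is an integer power of $b/(1-b)$. Both numbers exceed $1$, so the exponent is positive. ∎
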